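# A Short Convergence Proof for Q-learning on Branching Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak showed that Q-learning on a Branching Markov Decision Process (BMDP) with positive costs almost surely converges to the optimal values, be they finite or infinite. We give a short, self-contained proof of this theorem. Its probabilistic part is a strong law of large numbers for the observed offspring, and the rest is an argument about a single run. The limit inferior of the Q-values is a pre-fixed point of the Bellman operator, which gives the lower bound and divergence together. One inequality for the relative overshoot gives both boundedness and the upper bound.

## 1 Introduction

A Branching Markov Decision Process (BMDP) describes a population of typed entities under the supervision of a controller. In each step, the controller applies an action to one entity and pays a cost, and the entity is replaced by a random list of offspring. The aim is to minimise the expected total cost paid until no entity is left. When every type has a single action, the model is called a Branching Markov Chain (BMC).

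As an example, consider jobs $J$ and faulty jobs $F$ with the following rules, where costs are shown in brackets:

$$
\begin{aligned}
J &\xrightarrow{a_1} 25\%: JJ \ \text{ or } \ 75\%: \epsilon && [1]\\
J &\xrightarrow{a_2} F && [1]\\
F &\xrightarrow{\ *\ } 50\%: FF \ \text{ or } \ 50\%: \epsilon && [1]
\end{aligned}
$$

The expected cost of $F$ solves $y=1+y$ and is infinite, and so is the cost of applying $a_2$ to $J$. Always applying $a_1$ costs $2$, the least solution of $y=1+y/2$.

Q-learning has to find these values from samples alone, and the example shows why its analysis is delicate. An update that observes $JJ$ uses the current estimate for $J$ twice, so it can amplify the error. The size of the noise grows with the estimates, which have no a priori bound. Moreover, some estimates have to converge while others in the same table tend to infinity.

We avoid these difficulties by never estimating the noise in the Q-values. We use only that the observed offspring have the right weighted frequencies, and that the update is monotone.

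### 1.1 Related work

The theorem is due to Hahn et al. [4, Sections 5.2 and 5.3]. They first prove convergence of the expected Q-values for BMCs, using a linear programme to bound the progress per step, and then strengthen this to almost sure convergence. A coupling with an optimal static strategy and a further argument by contradiction extend the result to BMDPs. Infinite values are treated last, by deforming the offspring distributions. From [4] we keep two ideas: treating the limits inferior and superior separately, and comparing Q-values with multiples of the optimal ones.

The same authors later obtained convergence for 1-exit recursive MDPs [5] by appealing to stochastic approximation results [2, 10]. That theorem allows rewards of both signs, but requires all strategies to terminate in finite expected time, which excludes the example above.

When all optimal Q-values are finite, one could also use them as the weights of a maximum norm and invoke Tsitsiklis's theorem on contractive stochastic approximation [8]. This moves the work into that theorem, whose proof needs a rescaling argument for boundedness and then an induction over shrinking boxes. It also leaves the infinite values untreated. Boundedness is a problem in its own right even for stochastic shortest paths [12].

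The closest argument to ours is the action-replay proof of Watkins and Dayan [10] for discounted finite MDPs, as presented by Regehr and Ayoub [6]. The weights and the strong law in Section 5.1 appear there in another notation. Our inequality (♣) is a one-sided, relative version of an error estimate in [6], which relies on the discount factor and on an a priori bound on the iterates. Evaluating the samples at the fixed point, rather than at the current iterate, is also central to [7, 9]. Showing that a lower limit is a supersolution is a familiar device for monotone numerical schemes [1].

### 1.2 Summary of the results

We prove that each Q-value almost surely tends to its optimal value in $[0,\infty]$, for every BMDP and every non-negative initialisation (Theorem 6). We assume only the Robbins–Monro conditions for each type-action pair. These follow from the hypotheses of [4] (Lemma 2).

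The convergence proof consists of three short lemmas. It has no separate stage for BMCs, expected Q-values, or infinite values, and it uses no linear programme, coupling, or stochastic approximation theorem. Beyond elementary probability, it relies only on the two textbook facts in Section 2.1.

## 2 Problem Definitions

### 2.1 Preliminaries

We write $P^*$ for the set of finite lists over $P$, $|\alpha|$ for the length of a list $\alpha$, $\alpha_j$ for its $j$-th element, and $\epsilon$ for the empty list. Inequalities, infima, and limits of vectors are taken entrywise in $[0,\infty]$. The indicator of an event $E$ is $\mathbf 1\{E\}$.

**Martingale convergence** [11, Section 12.13]. *Let $(\mathcal F_i)$ be a filtration, and let each $D_i$ be bounded and $\mathcal F_{i+1}$-measurable, with $\mathbb E(D_i\mid\mathcal F_i)=0$. If $\sum_i\mathbb E(D_i^2\mid\mathcal F_i)<\infty$ almost surely, then $\sum_i D_i$ converges almost surely.*

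**Kronecker's lemma** [11, Section 12.7]. *If the real series $\sum_i d_i$ converges and $0<g_0\le g_1\le\cdots$ tends to $\infty$, then $\frac1{g_n}\sum_{i<n}g_{i+1}d_i\to0$.*

### 2.2 Branching Markov Decision Processes

A *BMDP* is a tuple $(P,A,p,c)$ with a finite set $P$ of *types* and a finite set $A$ of *actions*. Each type $q$ has a non-empty set $A(q)\subseteq A$ of available actions, and we let

$$X=\{(q,a): q\in P,\ a\in A(q)\}.$$

Each pair $x\in X$ has a real *cost* $c(x)>0$ and an *offspring distribution* $p(x)$ on $P^*$ with finite support $S(x)$. For a function $f$ on $S(x)$, we write

$$\mathbb E_x f(\beta)=\sum_{\beta\in S(x)}p(x)(\beta)\,f(\beta).$$

A state is a list of types, whose elements are called *entities*. In a non-empty state, the controller picks an entity, say of type $q$, and an action $a\in A(q)$. It pays $c(q,a)$, and the entity is replaced by a list drawn from $p(q,a)$. The state $\epsilon$ is absorbing and free of cost.

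### 2.3 Strategies

A *strategy* picks the entity and the action, possibly at random and depending on the whole history. It is *static* if it always picks the first entity, with an action determined by the type of that entity.

Let $\alpha^N$ be the state after $N$ steps, let $\mathrm{Total}_N$ be the cost of these steps, and let $\mathrm{Total}_\infty=\lim_N\mathrm{Total}_N$. The *optimal cost* of an initial state $\alpha$ is

$$c^*(\alpha)=\inf_\sigma\ \mathbb E^\sigma_\alpha(\mathrm{Total}_\infty)\in[0,\infty].$$

A strategy is *optimal* if it attains this infimum for every $\alpha$.

## 3 Fixed Point Equations

A *table* is a vector $Q\in[0,\infty]^X$. The value that $Q$ assigns to a list $\alpha$, and the Bellman operator $T$, are given by

$$
Q[\alpha]=\sum_{j=1}^{|\alpha|}\ \min_{a\in A(\alpha_j)}Q(\alpha_j,a),
\qquad
T(Q)(x)=c(x)+\mathbb E_x\,Q[\beta].
$$

Both expressions are built from finite sums, minima, and multiplication by positive constants. They are therefore monotone in $Q$ and commute with limits of non-decreasing sequences of tables. We also have $(\kappa Q)[\alpha]=\kappa\, Q[\alpha]$ for every real $\kappa>0$.

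By monotonicity, the sequence $T^k(\mathbf 0)$ is non-decreasing. We denote its limit by $Q^*$. The following characterisation is known [3, 4], and we prove it to keep the paper self-contained.

**Theorem 1.** *The following hold:*

*(a) $T(Q^*)=Q^*$. In particular, $Q^*(x)\ge c(x)>0$ for all $x\in X$.*

*(b) If $T(Q)\le Q$, then $Q^*\le Q$.*

*(c) $Q^*[\alpha]=c^*(\alpha)$ for every state $\alpha$. Every static strategy that picks, for each type $q$, an action minimising $Q^*(q,\cdot)$ is optimal.*

*Proof.* (a) The operator $T$ commutes with the limit that defines $Q^*$.

(b) Starting from $\mathbf 0\le Q$, induction gives $T^k(\mathbf 0)\le Q$ for all $k$.

(c) For a table $Q$ and a strategy $\sigma$, let $h_N=\mathbb E^\sigma_\alpha(\mathrm{Total}_N+Q[\alpha^N])$, so that $h_0=Q[\alpha]$. In conditional expectation, applying $a$ to an entity of type $q$ replaces the summand $Q[q]$ of $\mathrm{Total}_N+Q[\alpha^N]$ by $T(Q)(q,a)$, and leaves the other summands unchanged.

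First take $Q=Q^*$ and a static $\sigma$ as in the statement. The old and the new summand are equal by (a). Hence $\mathbb E^\sigma_\alpha(\mathrm{Total}_N)\le h_N=Q^*[\alpha]$ for all $N$, and $\sigma$ has expected cost at most $Q^*[\alpha]$.

Now take the finite table $Q=T^k(\mathbf 0)$ and any $\sigma$ with finite expected cost from $\alpha$. Since $Q[q]\le Q(q,a)\le T(Q)(q,a)$, we have $h_N\ge Q[\alpha]$. Each step from a non-empty state removes at most one entity and costs at least $c_{\min}=\min_x c(x)$, so

$$c_{\min}\,|\alpha^N|\le\mathrm{Total}_\infty-\mathrm{Total}_N .$$

Thus $\mathbb E^\sigma_\alpha|\alpha^N|\to0$, and so $\mathbb E^\sigma_\alpha(\mathrm{Total}_\infty)=\lim_N h_N\ge Q[\alpha]$. Letting $k\to\infty$ shows that no strategy has expected cost below $Q^*[\alpha]$. ∎

By (a) and (c), $Q^*(q,a)=c(q,a)+\mathbb E_{(q,a)}\,c^*(\beta)$ is the cost of applying $a$ to an entity of type $q$ and continuing optimally. These are the values to be learned.

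## 4 Q-learning

The learner starts with a table $Q_0\in[0,\infty)^X$. In step $i$, it selects a pair $x_i\in X$ and a learning rate $\lambda_i\in[0,1)$. It observes the cost $c(x_i)$ and an offspring list $\beta_i\in S(x_i)$, and sets

$$Q_{i+1}(x_i)=(1-\lambda_i)\,Q_i(x_i)+\lambda_i\bigl(c(x_i)+Q_i[\beta_i]\bigr).$$

The other entries keep their values. Every $Q_i$ is thus finite and non-negative.

Let $\mathcal F_i$ be the history up to and including the choice of $x_i$ and $\lambda_i$. Conditionally on $\mathcal F_i$, the list $\beta_i$ has distribution $p(x_i)$. We write $\lambda_i(x)=\lambda_i\mathbf 1\{x_i=x\}$ for the rate applied to $x$ in step $i$.

The pairs may be selected in any way, for instance along exploratory episodes, as long as the *Robbins–Monro conditions* hold almost surely:

$$
\sum_i\lambda_i(x)=\infty
\quad\text{and}\quad
\sum_i\lambda_i(x)^2<\infty
\qquad\text{for all }x\in X. \tag{♠}
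$$

The hypotheses of [4] are a special case.

**Lemma 2.** *Let $(\lambda_i)$ be a fixed sequence with $\sum_i\lambda_i=\infty$ and $\sum_i\lambda_i^2<\infty$. If in every step, given the past, every pair is selected with probability at least $p_{\min}>0$, then (♠) holds almost surely.*

*Proof.* The second condition follows from $\lambda_i(x)\le\lambda_i$. For the first, let $\pi_i\ge p_{\min}$ be the probability of $x_i=x$, given the history before that selection. The series $\sum_i\lambda_i(\mathbf 1\{x_i=x\}-\pi_i)$ converges almost surely by martingale convergence, while $\sum_i\lambda_i\pi_i=\infty$. The two series add up to $\sum_i\lambda_i(x)$. ∎

## 5 Convergence of Q-Learning for BMDPs

We assume throughout this section that (♠) holds almost surely. We first write each Q-value as a weighted average and prove a strong law for such averages. We then fix one run on which this law holds, and bound its Q-values from below and from above.

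### 5.1 Q-values as weighted averages

Fix $x\in X$ and, suppressing $x$ in the notation, let

$$
g_n=\prod_{i<n}\frac1{1-\lambda_i(x)},
\qquad
w_i=g_{i+1}-g_i=g_{i+1}\lambda_i(x)\ge0 .
$$

By (♠), we have $g_n\ge\exp\bigl(\sum_{i<n}\lambda_i(x)\bigr)\to\infty$. For $m<n$ and real numbers $y_i$, define

$$\operatorname{Av}^x_{m,n}(y_i)=\frac1{g_n}\sum_{m\le i<n,\ x_i=x}w_i\,y_i .$$

Subtracting $c(x)$ from the update rule and multiplying by $g_{i+1}$ gives

$$g_{i+1}\bigl(Q_{i+1}(x)-c(x)\bigr)=g_i\bigl(Q_i(x)-c(x)\bigr)+w_i\,Q_i[\beta_i].$$

This also holds when $x_i\ne x$, because then $w_i=0$. Summing over $m\le i<n$, we obtain, for every fixed $m$,

$$Q_n(x)=c(x)+\operatorname{Av}^x_{m,n}\bigl(Q_i[\beta_i]\bigr)+o(1)\qquad(n\to\infty). \tag{♡}$$

The $o(1)$ term is exactly $g_m(Q_m(x)-c(x))/g_n$, so it vanishes however large the later Q-values become.

**Lemma 3.** *Almost surely, the following holds simultaneously for all $x\in X$, all $m\ge0$, and all $f:S(x)\to\mathbb R$:*

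$$\lim_{n\to\infty}\operatorname{Av}^x_{m,n}\bigl(f(\beta_i)\bigr)=\mathbb E_x f(\beta).$$

*Proof.* For $x\in X$ and $\gamma\in S(x)$, let

$$D_i=\lambda_i(x)\bigl(\mathbf 1\{\beta_i=\gamma\}-p(x)(\gamma)\bigr).$$

We have $\mathbb E(D_i\mid\mathcal F_i)=0$ and $|D_i|\le\lambda_i(x)$, so $\sum_iD_i$ converges almost surely. Kronecker's lemma, together with $\sum_{i<n}w_i=g_n-1$, now gives

$$
\operatorname{Av}^x_{0,n}\bigl(\mathbf 1\{\beta_i=\gamma\}\bigr)
=\frac1{g_n}\sum_{i<n}g_{i+1}D_i+\frac{g_n-1}{g_n}\,p(x)(\gamma)
\ \longrightarrow\ p(x)(\gamma).
$$

Almost surely, this holds for all of the finitely many pairs $(x,\gamma)$. On any such run, the claim for $m=0$ follows for every $f$ by linearity. Omitting the terms with $i<m$ changes the average only by a constant divided by $g_n$. ∎

For the next two lemmas, we fix a run that satisfies (♠) and the conclusion of Lemma 3. That conclusion covers all $f$ at once, so we may choose $f$ depending on the entire run.

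### 5.2 Lower bound and divergence

**Lemma 4.** $\liminf_{n\to\infty}Q_n\ge Q^*$.

*Proof.* Let $L_m=\inf_{i\ge m}Q_i$. These tables are finite and non-negative, and they increase to $L=\liminf_nQ_n$. For $i\ge m$ we have $Q_i[\beta_i]\ge L_m[\beta_i]$. Hence (♡) and Lemma 3, applied to $f(\beta)=L_m[\beta]$, yield

$$L(x)\ge c(x)+\mathbb E_x\,L_m[\beta]=T(L_m)(x)\qquad\text{for all }x\in X.$$

Letting $m\to\infty$ gives $L\ge T(L)$, and so $L\ge Q^*$ by Theorem 1(b). ∎

In particular, $Q_n(x)\to\infty$ whenever $Q^*(x)=\infty$.

### 5.3 Upper bound and convergence

A finite optimal value $Q^*(x)$ consists of the cost $c(x)>0$, which is observed exactly, and a remainder, which is estimated from the table. Only the remainder inherits the relative error of the table, so this error has to shrink.

**Lemma 5.** $\limsup_{n\to\infty}Q_n\le Q^*$.

*Proof.* Let $X_{\mathrm{fin}}=\{x\in X:Q^*(x)<\infty\}$. As all costs are positive and $X$ is finite, there is a $\rho\in(0,1)$ with

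$$Q^*(x)-c(x)<\rho\,Q^*(x)\qquad\text{for all }x\in X_{\mathrm{fin}}.$$

Let $e_i$ be the least real $e\ge0$ with $Q_i\le(1+e)\,Q^*$. It exists because $Q_i$ is finite and every entry of $Q^*$ is positive. Pairs outside $X_{\mathrm{fin}}$ put no constraint on it. It suffices to show that $e_n\to0$.

Fix $m\ge0$ and $\delta>0$, and let $x\in X_{\mathrm{fin}}$. By Theorem 1(a), the function $f(\beta)=Q^*[\beta]$ is finite on $S(x)$ and has mean $Q^*(x)-c(x)$. Lemma 3 therefore gives

$$s_n:=\operatorname{Av}^x_{m,n}\bigl(Q^*[\beta_i]\bigr)\ \longrightarrow\ Q^*(x)-c(x).$$

Substituting $Q_i[\beta_i]\le(1+e_i)\,Q^*[\beta_i]$ into (♡), we get

$$Q_n(x)\le\bigl(c(x)+s_n+o(1)\bigr)+s_n\max_{m\le i<n}e_i .$$

For large $n$, the term in parentheses is at most $(1+\delta)\,Q^*(x)$, and $s_n\le\rho\,Q^*(x)$. Since $X_{\mathrm{fin}}$ is finite, we conclude that, for every $m$ and every $\delta>0$,

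$$e_n\le\delta+\rho\max_{m\le i<n}e_i\qquad\text{for all sufficiently large }n. \tag{♣}$$

With $m=0$ and $\delta=1-\rho$, this gives $e_n\le\max\{1,e_0,\dots,e_{n-1}\}$ for all large $n$. This running maximum is therefore eventually constant, and so $\bar e=\limsup_ne_n$ is finite.

For arbitrary $m$ and $\delta$, (♣) gives $\bar e\le\delta+\rho\sup_{i\ge m}e_i$. Letting $m\to\infty$ and $\delta\to0$, we obtain $\bar e\le\rho\,\bar e$, and hence $\bar e=0$. ∎

**Theorem 6.** *Consider Q-learning on any BMDP, started from any $Q_0\in[0,\infty)^X$. Suppose that (♠) holds almost surely, as it does under the hypotheses of Lemma 2. Then, almost surely,*

$$\lim_{n\to\infty}Q_n(q,a)=Q^*(q,a)\qquad\text{for all }(q,a)\in X,$$

*whether $Q^*(q,a)$ is finite or infinite. Consequently, almost surely, $\min_aQ_n(q,a)\to c^*(q)$ for every type $q$, and for all large $n$ every static strategy that picks actions minimising $Q_n(q,\cdot)$ is optimal.*

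*Proof.* By Lemma 3, Lemmas 4 and 5 apply to almost every run, which proves the first claim. On such a run, an action that does not minimise $Q^*(q,\cdot)$ does not minimise $Q_n(q,\cdot)$ for large $n$ either. Both consequences now follow from Theorem 1(c). ∎

*Remark.* Learning rates equal to $1$ can be allowed as well. By (♠), they occur only finitely often on almost every run. Deleting the steps up to the last of them preserves (♠), the non-negativity of the table, and the convergence of the series $\sum_iD_i$, which is all that the argument uses about the run.

## 6 Conclusion

We have proved the convergence theorem of Hahn et al. from the convergence of finitely many weighted offspring frequencies. Once these frequencies converge, the behaviour of Q-learning follows by deterministic reasoning. Monotonicity lifts the Q-values to the least fixed point of the Bellman operator, including its infinite entries, and positive costs remove any overshoot. The unbounded variance of the updates, which [4] identifies as the main obstacle, never has to be estimated.
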